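\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\RF}{R^2_{\mathcal F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1.}}

\begin{document}
\title{Optimal confidence intervals for the sum of the $R^2$ sensitivity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dedecker, Guedj and Taupin \cite{DGT} proposed to replace the Sobol indices of an output by its $R^2$'s on the $2^p-1$ products of the centered inputs. We ask how many observations are needed to know what share of the variance these indices account for. For a bounded output and i.i.d.\ standardized inputs distributed as $Z$, we build a finite-sample, model-free confidence interval for their sum. We prove that its length has the optimal exponential order for every sample size $n=e^{ap}$. The rate $n^{-1/2+o(1)}$ requires $2^{p+o(p)}$ observations if and only if $\E((1+Z^2)\log(1+Z^2))\le \log 8$. Consistency is much cheaper: if $Z$ takes more than two values and $\E(Z^4)<\infty$, it is possible if and only if $\log n\gg\sqrt p\log p$. In this range too we find the sharp constant.
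\end{abstract}

\section{Introduction}

Let $\X=(X^{(1)},\ldots,X^{(p)})$ be a vector of independent inputs, each distributed as a variable $Z$ with known law $\mu$, mean $0$ and variance $1$. Let $Y$ be a real output with finite positive variance. For $u\subseteq\{1,\ldots,p\}$, put $X^u=\prod_{j\in u}X^{(j)}$. These products are orthonormal, so the $R^2$ of $Y$ on one of them, and on the whole family $\mathcal F=\{X^u,u\neq\emptyset\}$, are
$$
R^2_u=\frac{(\E(YX^u))^2}{\Var(Y)}\qquad\text{and}\qquad \RF=\sum_{u\ne\emptyset}R^2_u\,.
$$
Dedecker, Guedj and Taupin \cite[Section 6.2]{DGT} suggest the $R_u^2$'s as an inexpensive substitute for the Sobol indices, since each of them is easy to estimate. They point out that, unlike the Sobol indices, the $R_u^2$'s need not add up to one. The value of $\RF$ therefore tells whether the substitution is harmless or misses most of the variance.

In this paper, we ask how accurately $\RF$ can be determined from $n$ independent copies of $(Y,\X)$ when $p$ is large. The output is bounded, and no relation between $Y$ and $\X$ is assumed. The answer has two parts.
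\begin{itemize}
\item If $n=e^{ap+o(p)}$, the shortest confidence interval has length $\exp(-p\min\{a/2,\Lambda^*(a)\}+o(p))$, where $\Lambda^*$ is computed from $\mu$ by an optimization over $2\times2$ matrices. This holds for every $\mu$.
\item If $Z$ takes more than two values, subexponential samples are already useful. For instance, let $\delta^2=\E(Z^4)-(\E(Z^3))^2-1$ be finite. When $\omega\to\infty$ and $\omega=o(p)$, the sample size required for the precision $e^{-\omega}$ satisfies
$$
\log n\sim\frac{1}{2\delta}\sqrt{p\,\omega}\,\log(p/\omega)\,.
$$
\end{itemize}

For fixed $p$, an asymptotic interval for $\RF$ is given by \cite[Corollary 3.1]{DGT}. It rests on least squares, and so needs $n\ge2^p$. For $d$ orthonormal regressors with $d$ possibly larger than $n$, Dicker \cite{Di} and Verzelen and Gassiat \cite{VG} estimate the explained variance at the rate $n^{-1/2}+\sqrt d/n$ in Gaussian linear models. The closest work to ours is that of Kong and Valiant \cite{KV}, who obtain this rate without any model, under a fourth moment condition. With Gaussian regressors, of the order of $\sqrt d$ observations are necessary (Verzelen and Villers \cite{VV}). Here $d=2^p-1$, so these results point to a barrier at $n=2^{p/2}$. We shall see that the barrier is real for symmetric binary inputs, and that there is no exponential barrier once the inputs take three values.

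Several of our tools are borrowed. The estimation of quadratic functionals by $U$-statistics goes back to Bickel and Ritov \cite{BR} and Laurent \cite{La}, and lower bounds by mixtures are standard (see Ingster and Suslina \cite{IS}). Our change of density is in the spirit of Maurey's factorization theorems \cite{Ma}. We take signs of a Gaussian field as in Nesterov \cite{Ne}, and our induction on $p$ is modeled on that of Bonami \cite{Bo}. Truncation by degree is the method of Linial, Mansour and Nisan \cite{LMN}. The degree $\sqrt p$ is known to be critical in other problems, such as monotone Boolean functions (Bshouty and Tamon \cite{BT}) and elementary symmetric polynomials (van Es and Helmers \cite{EH}). Finally, Convy and Whaley \cite{CW} observed numerically that tensor network regressions on the products $X^u$ lose little when restricted to a few degrees.

Section \ref{S2} fixes the notation and recalls standard facts. The confidence interval is built in Section \ref{S3}. Section \ref{S4} proves its optimality for exponential sample sizes and locates the threshold for the parametric rate. Section \ref{S5} treats subexponential sample sizes, and Section \ref{S6} contains examples and extensions.

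\section{Notation and known results}\label{S2}

This section describes the statistical problem and recalls the usual bound for quadratic estimators. Two numbers $\alpha\in(0,1/2)$ and $v\in(0,1)$ are fixed throughout.

\begin{Assumption}\label{A}
The vector $\X$ has law $\nu=\mu^{\otimes p}$, $|Y|\le1$ almost surely, and $\Var(Y)\ge v$.
\end{Assumption}

Let $(Y_i,\X_i)_{1\le i\le n}$ be independent copies of $(Y,\X)$. The optimal half-length $\ell(n,p)$ is the infimum of the numbers $\ell$ for which some estimator $T$ satisfies
$$
\Prob(|T-\RF|\le\ell)\ge1-\alpha\quad\text{for every law of $(Y,\X)$ satisfying Assumption \ref{A}.}
$$

\subsection{Operators and kernels}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb L^2(\nu)$. Let $P$ be the orthogonal projection onto the span of all the monomials $x^u$, including $x^\emptyset=1$. With $m(x)=\E(Y|\X=x)$,
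\begin{equation}\label{RF}
\RF=\frac{\|Pm\|^2-(\E(Y))^2}{\Var(Y)}\,.
\end{equation}
We identify a bounded function with the operator of multiplication by it, and a finite-rank operator $K$ with its kernel $K(x,x')$. For $r\in[1,\infty]$, $\|K\|_r$ is the $\ell^r$ norm of the singular values of $K$. Thus $\|K\|_\infty$ is the operator norm, and $\|K\|_2^2=\iint K^2\,d\nu\,d\nu$. These norms are monotone on nonnegative operators, are multiplicative under tensor products, and satisfy $\|KK'\|_r\le\|K\|_{2r}\|K'\|_{2r}$. If $M\succeq0$ and $1/r+1/r'=1$, then $\|M\|_r=\max\{\tr(MB):B\succeq0,\|B\|_{r'}\le1\}$. See Simon \cite{Si} for these facts.

To a $2\times2$ matrix $B\succeq0$ we attach the nonnegative polynomial
$$
L_B(z)=B_{00}+2B_{01}z+B_{11}z^2,\qquad\text{for which}\quad \E(L_B(Z))=\tr B\,.
$$
Let $\mathcal B$ be the set of such matrices with trace $1$. If $B\in\mathcal B$ has eigenvalues $\lambda_0\ge\lambda_1$, then $L_B=\lambda_0e_0^2+\lambda_1e_1^2$, where $e_0,e_1$ are affine functions, orthonormal in $\mathbb L^2(\mu)$. The functions $e_u(x)=\prod_{j\in u}e_1(x_j)\prod_{j\notin u}e_0(x_j)$ form an orthonormal basis of the range of $P$. Let $\Pi_k$ be the projection onto the span of $\{e_u,|u|=k\}$, and let $D_k(x)=\Pi_k(x,x)=\sum_{|u|=k}e_u(x)^2$. Expanding the product gives
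\begin{equation}\label{expand}
\prod_{j=1}^pL_B(x_j)=\sum_{k=0}^pq_kD_k(x),\qquad q_k=\lambda_0^{p-k}\lambda_1^k,\qquad \int D_k\,d\nu=\binom pk .
\end{equation}

\subsection{Quadratic estimators}

For $n\geq 2$ and a symmetric finite-rank kernel $K$, let
$$
U_K=\frac1{n(n-1)}\sum_{i\ne j}Y_iY_jK(\X_i,\X_j),\qquad
\widehat R^2_K=\frac{U_K-\overline Y^2}{\max(v,\Var_n(Y))}\,,
$$
where $\overline Y$ and $\Var_n(Y)$ are the empirical mean and variance. The worst bias of $U_K$ is at most
$$
b(K)=\sup_{|m|\le1}\big|\,\|Pm\|^2-\langle m,Km\rangle\big|\,.
$$

\begin{Lemma}\label{Ustat}
Under Assumption \ref{A}, with probability at least $1-\alpha$,
$$
|\widehat R^2_K-\RF|\le\frac1{\alpha v}\left(b(K)+\frac{2\|K\|_\infty+5}{\sqrt n}+\frac{2\|K\|_2}{n}\right).
$$
\end{Lemma}

\pf{Lemma \ref{Ustat}} By \eqref{RF}, and since $0\le\RF\le1$ and $\Var(Y)\ge v$,
$$
v|\widehat R^2_K-\RF|\le\big|U_K-\|Pm\|^2\big|+|\overline Y^2-(\E(Y))^2|+|\Var_n(Y)-\Var(Y)|\,.
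$$
The last two terms have expectations at most $2/\sqrt n$ and $3/\sqrt n$. Moreover $\E(U_K)=\langle m,Km\rangle$, and Hoeffding's formula gives $\Var(U_K)\le4\|Km\|^2/n+2\|K\|_2^2/(n(n-1))$. We conclude by Markov's inequality. \qed

\section{A confidence interval for $\RF$}\label{S3}

The unbiased choice $K=P$ gives the rate $n^{-1/2}+2^{p/2}/n$. In this section we improve on it by discarding the small singular values of $P$, with a threshold that depends on where the two observations lie.

For $t\in[0,1]$, we always write $\beta=1/(2-t)\in[1/2,1]$, and we define
\begin{equation}\label{Lambda}
\Lambda(t)=\log\max_{B\in\mathcal B}\frac{\big(\E(L_B(Z)^\beta)\big)^{1/\beta}}{\|B\|_{2\beta}}\,,\qquad
\Lambda^*(a)=\max_{0\le t\le1}\big(ta-\Lambda(t)\big).
\end{equation}
By dominated convergence the ratio is continuous in $(B,t)$, so $\Lambda$ is continuous. For $B\in\mathcal B$ we have $\E(L_B(Z)^\beta)\le1$ and $\|B\|_{2\beta}\ge2^{-t/2}$. Together with the choices $B=\mathrm{diag}(1,0)$ and $B=I/2$, this gives
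$$
0\le\Lambda(t)\le\frac t2\log2,\qquad\Lambda(1)=\frac12\log 2\,.
$$

\begin{Proposition}\label{upper}
Let $n\ge2$, $p\ge1$, and
$$
\rho=\max\Big\{n^{-1/2},\ \min_{0\le t\le1}e^{p\Lambda(t)}n^{-t}\Big\}.
$$
There is a kernel $K$, depending only on $\mu,n,p$, such that under Assumption \ref{A}
$$
\left[\widehat R^2_K-\frac{84}{\alpha v}\,\rho\log\frac e\rho\,,\ \widehat R^2_K+\frac{84}{\alpha v}\,\rho\log\frac e\rho\right]
$$
contains $\RF$ with probability at least $1-\alpha$.
\end{Proposition}

\begin{Remark}
The value $t=1$ gives back $2^{p/2}/n$. If $Z=\pm1$ with equal probabilities, then $\Lambda(t)=(t/2)\log2$ and nothing is gained. For every other law, $\Lambda(t)<(t/2)\log2$ on $(0,1)$, because equality forces $B=I/2$ and $L_B(Z)=1$ almost surely.
\end{Remark}

The construction starts from a weight on the real line.

\begin{Lemma}\label{weight}
Let $t\in(0,1]$, and let $\mathcal W$ be the set of measurable functions $w$ on $\mathbb R$ with $\inf w>0$ and $\E(w(Z))=1$. For $w\in\mathcal W$, let $M_w$ be the matrix $\big(\E(Z^{i+j}w(Z)^{t-1})\big)_{0\le i,j\le1}$. Then
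$$
\inf_{w\in\mathcal W}\|M_w\|_{2/t}\le e^{\Lambda(t)}\,.
$$
\end{Lemma}

\pf{Lemma \ref{weight}} The exponents $2/t$ and $2\beta$ are conjugate. Hence $\|M_w\|_{2/t}$ is the maximum of $\tr(M_wB)=\E(L_B(Z)w(Z)^{t-1})$ over the compact convex set $\{B\succeq0,\|B\|_{2\beta}\le1\}$. This function is finite, linear in $B$, and convex in $w$ on the convex set $\mathcal W$. By Fan's minimax theorem \cite{Fa}, the infimum in $w$ and the maximum in $B$ can be exchanged.

For a given $B$ and $\eta>0$, take $w$ proportional to $(L_B+\eta)^\beta$. Since $1+\beta(t-1)=\beta$,
$$
\E(L_B(Z)w(Z)^{t-1})\le\big(\E((L_B(Z)+\eta)^\beta)\big)^{1/\beta}.
$$
As $\eta\to0$, the right side tends to $(\E(L_B(Z)^\beta))^{1/\beta}$, which is at most $e^{\Lambda(t)}\|B\|_{2\beta}$ by homogeneity. \qed

\medskip

\pf{Proposition \ref{upper}} We have $\rho\le1$, and if $\rho=1$ we can take $K=0$. Otherwise there is $t\in(0,1]$ with $e^{p\Lambda(t)}\le\rho n^t$. Put $r=2/t$, choose $w\in\mathcal W$ with $\|M_w\|_r\le2^{1/p}e^{\Lambda(t)}$, and let $W(x)=\prod_jw(x_j)$. Then $\int Wd\nu=1$. The matrix of $PW^{t-1}P$ in the basis $(x^u)$ is $M_w^{\otimes p}$, so
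\begin{equation}\label{PWP}
\|PW^{t-1}P\|_r\le2\rho n^t\,.
\end{equation}

Let $N=\lceil2\log(e/\rho)\rceil$, $S_0=\{W<e\}$, and $S_i=\{e^i\le W<e^{i+1}\}$ for $1\le i<N$. Then
\begin{equation}\label{slices}
\sum_{i<N}e^i\nu(S_i)\le2,\qquad\nu(W\ge e^N)\le\rho^2,\qquad \one_{S_i}\le e^{(i+1)(1-t)}W^{t-1}.
\end{equation}
By \eqref{PWP} and the last inequality, $\|\one_{S_i}P\|_{2r}^2=\|P\one_{S_i}P\|_r\le2e\rho n^te^{i(1-t)}$. Put
$$
P_{ij}=\one_{S_i}P\one_{S_j},\qquad\tau_{ij}=2e\rho\,e^{(i+j)/2}\qquad(0\le i,j<N).
$$
H\"older's inequality gives $\|P_{ij}\|_r\le\tau_{ij}\,(ne^{-(i+j)/2})^t$.

Let $K_{ij}$ be the part of the singular value decomposition of $P_{ij}$ with singular values larger than $\tau_{ij}$, and let $K=\sum_{i,j}K_{ij}$. Note that $K_{ij}=\one_{S_i}K_{ij}\one_{S_j}$, and that $K$ is symmetric because $K_{ji}=K_{ij}^*$. Since $r\ge2$,
$$
\|K_{ij}\|_2\le\tau_{ij}\left(\frac{\|P_{ij}\|_r}{\tau_{ij}}\right)^{r/2}\le\tau_{ij}\,ne^{-(i+j)/2}=2e\rho n\,.
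$$
The $N^2$ blocks have disjoint supports and operator norms at most $1$. Therefore
$$
\|K\|_2\le2eN\rho n,\qquad\|K\|_\infty\le N\,.
$$

To bound the bias, let $|m|\le1$ and $m'=m\one_{W<e^N}$. By \eqref{slices}, $|\,\|Pm\|^2-\|Pm'\|^2|\le2\|m-m'\|\le2\rho$. Since $\|P_{ij}-K_{ij}\|_\infty\le\tau_{ij}$, we also have
$$
\big|\,\|Pm'\|^2-\langle m,Km\rangle\big|\le\sum_{i,j}\tau_{ij}\sqrt{\nu(S_i)\nu(S_j)}
=2e\rho\Big(\sum_{i<N}\sqrt{e^i\nu(S_i)}\Big)^2\le4eN\rho\,.
$$
The parenthesis in Lemma \ref{Ustat} is thus at most $(7+(8e+2)N)\rho$. As $2\le N\le3\log(e/\rho)$, this is at most $84\rho\log(e/\rho)$. \qed

\section{Optimality for exponential sample sizes}\label{S4}

We now show that no procedure, quadratic or not, has a better exponent than the interval of Proposition \ref{upper}. We then determine when the parametric rate is reached.

\begin{Proposition}\label{exponent}
For every $\mu$, if $p\to\infty$ and $p^{-1}\log n\to a\in(0,\infty)$, then
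$$
\frac1p\log\ell(n,p)\longrightarrow-\min\Big\{\frac a2,\ \Lambda^*(a)\Big\}.
$$
\end{Proposition}

\begin{Corollary}\label{threshold}
In the setting of Proposition \ref{exponent}, $\ell(n,p)=n^{-1/2+o(1)}$ if and only if $a\ge a^*$, where
$$
a^*=\min_{1/2<t\le1}\frac{\Lambda(t)}{t-1/2}\in(0,\log2]\,.
$$
Moreover, $a^*=\log2$ if and only if
\begin{equation}\label{criterion}
\E\big((1+Z^2)\log(1+Z^2)\big)\le\log8\,.
\end{equation}
\end{Corollary}

\subsection{A general lower bound}

Call a kernel \emph{admissible} if it is a finite sum $C(x,x')=\sum_kc_k(x)c_k(x')$ with $C(x,x)\le1$ for all $x$. Both $\|C\|_2$ and $\tr(PC)=\sum_k\|Pc_k\|^2$ are then at most $\tr C\le1$.

\begin{Lemma}\label{lower}
There is $c_0>0$, depending only on $\mu,\alpha,v$, such that for all $n,p\ge 1$ and every admissible $C$ with $\|C\|_2\le1/n$,
$$
\ell(n,p)\ge c_0\max\{n^{-1/2},\tr(PC)\}\,.
$$
\end{Lemma}

\pf{Lemma \ref{lower}} Let $\eta=(1-2\alpha)/4$. We use the following form of Le Cam's argument. Let $Q_0$ be a law satisfying Assumption \ref{A}, and let $Q$ be a random law such that:
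\begin{itemize}
\item the total variation distance between $Q_0^{\otimes n}$ and the mixture $\E(Q^{\otimes n})$ is at most $\eta$;
\item with probability at least $1-2\eta$, $Q$ satisfies Assumption \ref{A} and $\RF(Q)\ge\RF(Q_0)+\Delta$.
\end{itemize}
Then $\ell(n,p)\ge\Delta/2$. Indeed, if $T$ achieved a half-length $\ell<\Delta/2$, the event $\{|T-\RF(Q_0)|\le\ell\}$ would have probability at least $1-\alpha$ under $Q_0^{\otimes n}$ and at most $\alpha+2\eta$ under the mixture. These two numbers differ by $2\eta>\eta$.

\smallskip
\noindent\emph{The term $n^{-1/2}$.} Let $Y=\pm1$ with $m(x)=\lambda\,\mathrm{sign}(x_1)$, where $\mathrm{sign}(0)=1$. Then $\Var(Y)$ lies in $[1-\lambda^2,1]$ and is nonincreasing in $\lambda\ge0$, and $\RF=\lambda^2(\E|Z|)^2/\Var(Y)$. Compare $\lambda=\frac12\sqrt{1-v}$ with $\lambda'=\lambda+\min(\eta,\lambda)/\sqrt n$. The Kullback divergence between the two samples is at most $n(\lambda'-\lambda)^2/(1-\lambda^2)\le2\eta^2$. By Pinsker's inequality, the argument applies with $\Delta=(\lambda'^2-\lambda^2)(\E|Z|)^2$.

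\smallskip
\noindent\emph{The term $\tr(PC)$.} By the first part, we may assume that $n\tr(PC)\ge M$, where $M$ is a large constant depending on $\alpha,v$. In particular $n\ge M$. Let $\gamma=\eta/2\le1/8$ and $g=\sqrt\gamma\sum_k\xi_kc_k$, where $\xi=(\xi_k)$ is a standard Gaussian vector. Given $\xi$, let $Q$ be the law of $(Y,\X)$, where
$$
Y=\mathrm{sign}\Big(g(\X)+\sqrt{1-\gamma C(\X,\X)}\;\zeta\Big)
$$
and $\zeta\sim\mathcal N(0,1)$ is independent of $\X$. Under $Q_0$, let $Y$ be a fair sign independent of $\X$, so that $\RF(Q_0)=0$.

Under the mixture and given the $\X_i$'s, the $Y_i$'s are the signs of a vector with law $\mathcal N(0,\Gamma)$, where $\Gamma_{ii}=1$ and $\Gamma_{ij}=\gamma C(\X_i,\X_j)$ for $i\neq j$. The total variation distance from $\mathcal N(0,\Gamma)$ to $\mathcal N(0,I)$ is at most $2\|\Gamma-I\|_2$. This is trivial if $\|\Gamma-I\|_2>1/2$. Otherwise it follows from Pinsker's inequality, since the Kullback divergence $\frac12(\tr(\Gamma-I)-\log\det\Gamma)$ is at most $\frac12\|\Gamma-I\|_2^2$. The first condition therefore holds, because $2\E\|\Gamma-I\|_2\le2\gamma n\|C\|_2\le\eta$.

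The regression function of $Q$ is $m_\xi(x)=2\Phi\big(g(x)/\sqrt{1-\gamma C(x,x)}\big)-1$, where $\Phi$ is the standard normal distribution function. It is an odd, $1$-Lipschitz function of $g(x)$. So the map $\xi\mapsto m_\xi\in\mathbb L^2(\nu)$ is odd, and Lipschitz with constant $(\gamma\|C\|_\infty)^{1/2}\le n^{-1/2}$. The Gaussian Poincar\'e inequality gives
$$
\Var(\|Pm_\xi\|)\le\frac1n,\qquad\E\big(\langle m_\xi,1\rangle^2\big)\le\frac1n\,.
$$
For fixed $x$, the argument of the sign is a standard Gaussian variable whose covariance with $\xi_k$ is $\sqrt\gamma\,c_k(x)$. Hence $\E(\xi_km_\xi)=\sqrt{2\gamma/\pi}\,c_k$, and by Bessel's inequality
$$
\E(\|Pm_\xi\|^2)\ge\sum_k\|\E(\xi_kPm_\xi)\|^2=\frac{2\gamma}\pi\tr(PC)\,.
$$
By Chebyshev's inequality, with probability at least $1-2\eta$,
$$
\|Pm_\xi\|\ge\Big(\frac{2\gamma}\pi\tr(PC)-\frac1n\Big)^{1/2}-\frac1{\sqrt{\eta n}}\qquad\text{and}\qquad|\langle m_\xi,1\rangle|\le\frac1{\sqrt{\eta n}}\,.
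$$
For $M$ large enough, on this event $\Var_Q(Y)=1-\langle m_\xi,1\rangle^2\ge v$, and \eqref{RF} gives $\RF(Q)\ge(\gamma/\pi)\tr(PC)$. This is the second condition. \qed

\subsection{Construction of the least favorable kernels}

\begin{Lemma}\label{kernel}
For $t\in[0,1)$, there is $c>0$ such that, for every $p$, some admissible kernel $C\ne0$ satisfies
$$
\tr(PC)\ge c\,p^{-3}e^{p\Lambda(t)}\,\|C\|_2^{t}\,.
$$
\end{Lemma}

\pf{Lemma \ref{kernel}} Let $B$ attain the maximum in \eqref{Lambda}. We use the notation of \eqref{expand}, with $d_k=\binom pk$. By subadditivity of $y\mapsto y^\beta$ and the Cauchy--Schwarz inequality,
$$
\big(\E(L_B(Z)^\beta)\big)^p\le\sum_kq_k^\beta\int D_k^\beta d\nu\le\sqrt{p+1}\,\Big(\sum_kd_kq_k^{2\beta}\Big)^{1/2}\max_k\frac{\int D_k^\beta d\nu}{\sqrt{d_k}}\,.
$$
Since $\sum_kd_kq_k^{2\beta}=\|B\|_{2\beta}^{2\beta p}$, there is $k$ such that
$$
A:=\int D_k^\beta d\nu\ge\sqrt{\frac{d_k}{p+1}}\;e^{p\beta\Lambda(t)}\ge\frac1{\sqrt{p+1}}\,.
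$$
Let $y_0=(4\sqrt{p+1})^{-1/\beta}$ and $y_1=(2^{p+2}\sqrt{p+1})^{1/(1-\beta)}$. As $\int D_kd\nu\le2^p$, each of the sets $\{D_k\le y_0\}$ and $\{D_k>y_1\}$ contributes at most $A/4$ to this integral. The interval $(y_0,y_1]$ is covered by $O(p)$ intervals of the form $(y/2,y]$. For one of them, the set $S=\{y/2<D_k\le y\}$ satisfies $y^\beta\nu(S)\ge c'A/p$, where $c'>0$ depends only on $t$.

Let $H=\one_S\Pi_k\one_S$ and $C=H/y$. This kernel is admissible, since $C(x,x)=\one_S(x)D_k(x)/y$. Because $P\succeq\Pi_k$ and $H$ has rank at most $d_k$,
$$
\tr(PH)\ge\tr(\Pi_kH)=\|H\|_2^2,\qquad\|H\|_2\ge\frac{\tr H}{\sqrt{d_k}}\ge\frac{y\,\nu(S)}{2\sqrt{d_k}}\,.
$$
Recalling that $2-t=1/\beta\le2$, we obtain
$$
\frac{\tr(PC)}{\|C\|_2^t}\ge y^{t-1}\|H\|_2^{2-t}\ge\left(\frac{y^\beta\nu(S)}{2\sqrt{d_k}}\right)^{1/\beta}\ge\left(\frac{c'}{2p\sqrt{p+1}}\right)^{1/\beta}e^{p\Lambda(t)}\ge c\,p^{-3}e^{p\Lambda(t)}.\qquad\square
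$$

\medskip

\pf{Proposition \ref{exponent}} The upper bound follows from Proposition \ref{upper}, since $\min_te^{p\Lambda(t)}n^{-t}=\exp(-p\Lambda^*(p^{-1}\log n))$ and $\Lambda^*$ is continuous.

For the lower bound, let $\mathcal A$ be the set of pairs $(a',b')\in\mathbb R^2$ such that, in some dimension $p_0$, an admissible kernel satisfies
$$
\|C\|_2\le e^{-a'p_0}\qquad\text{and}\qquad\tr(PC)\ge e^{-b'p_0}.
$$
Tensor products of admissible kernels are admissible, and both $\|C\|_2$ and $\tr(PC)$ are multiplicative. If $C_1,C_2$ realize two points of $\mathcal A$ in dimensions $p_1,p_2$, then $C_1^{\otimes p_2}\otimes C_2^{\otimes p_1}$ realizes their midpoint. So the closure $\overline{\mathcal A}$ is convex. Moreover, $\mathcal A$ is stable under translation by positive multiples of $(-1,0)$, $(0,1)$ and $(1,1)$. For the last vector, multiply $C$ by a constant smaller than $1$.

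Lemma \ref{kernel} shows, on letting the dimension grow, that for $t\in[0,1)$
\begin{equation}\label{support}
\sup\{ta'-b':(a',b')\in\mathcal A,\ a'\ge0\}\ge\Lambda(t)\,.
\end{equation}
The left side is nondecreasing in $t$ and $\Lambda$ is continuous, so \eqref{support} also holds for $t=1$.

Suppose that $(a,\Lambda^*(a))\notin\overline{\mathcal A}$. By separation, there is $(t,t')\ne(0,0)$ with
$$
ta-t'\Lambda^*(a)>\sup_{(a',b')\in\mathcal A}(ta'-t'b')\,.
$$
The three translations force $0\le t\le t'$, so we may take $t'=1$. Then \eqref{support} gives $ta-\Lambda(t)>\Lambda^*(a)$, which contradicts the definition of $\Lambda^*$.

Hence, for every $\eta>0$, the point $(a+\eta,\Lambda^*(a)+\eta)$ belongs to $\overline{\mathcal A}$. So there is $(a',b')\in\mathcal A$ with $a'>a$ and $0\le b'<\Lambda^*(a)+2\eta$. Let $C_0$ realize it in dimension $p_0$. In dimension $p$, take $C=C_0^{\otimes\lfloor p/p_0\rfloor}$, tensored with the constant kernel $1$ on the remaining coordinates. Then $\tr(PC)\ge e^{-b'p}$, and $\|C\|_2\le e^{-a'(p-p_0)}\le1/n$ for large $p$. Lemma \ref{lower} gives $\ell(n,p)\ge c_0\max\{n^{-1/2},e^{-b'p}\}$, and $\eta$ is arbitrary. \qed

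\medskip

\pf{Corollary \ref{threshold}} Let $t>0$ and $B=\mathrm{diag}(1-s,s)$, with $s\to0$. Then $\|B\|_{2\beta}=1-s+o(s)$. Since $|L_B(Z)^\beta-1|\le s|Z^2-1|$, dominated convergence gives $\E(L_B(Z)^\beta)=1+o(s)$. Hence $\Lambda>0$ on $(0,1]$. It follows that the minimum defining $a^*$ is attained and positive, and that $\Lambda^*(a)\ge a/2$ exactly when $a\ge a^*$. The value $t=1$ shows that $a^*\le\log2$.

Put $L=(1+Z^2)/2=L_{I/2}(Z)$. Condition \eqref{criterion} reads $\E(L\log L)\le\frac12\log2$. Assume that it holds. Jensen's inequality for the probability with density $L$ gives $\log\E(L^\beta)\ge(\beta-1)\E(L\log L)$. Taking $B=I/2$ in \eqref{Lambda},
$$
\Lambda(t)\ge\frac t2\log2-(1-t)\E(L\log L)\ge\Big(t-\frac12\Big)\log2\,,
$$
so that $a^*=\log2$.

Conversely, assume that $a^*=\log2$. Let $B_t$ be a maximizer in \eqref{Lambda} and $L_t=L_{B_t}(Z)$. For $t=1$ the only maximizer is $I/2$, so $B_t\to I/2$ as $t\to1$. For $t\in(1/2,1)$, the inequalities $\Lambda(t)\ge(t-\frac12)\log2$ and $\|B_t\|_{2\beta}\ge2^{-t/2}$ give $\E(L_t^\beta)\ge2^{-(1-\beta)/2}$. Therefore
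$$
\E\left(\frac{L_t-L_t^\beta}{1-\beta}\right)\le\frac{1-2^{-(1-\beta)/2}}{1-\beta}\le\frac12\log2\,.
$$
The integrand is at least $L_t-1\ge-1$, and tends to $L\log L$ as $t\to1$. Fatou's lemma gives \eqref{criterion}. \qed

\section{Subexponential sample sizes}\label{S5}

Proposition \ref{exponent} does not say how many observations a moderate precision requires. This section answers that question under the following assumption.

\begin{Assumption}\label{B}
The law $\mu$ is not carried by two points.
\end{Assumption}

\subsection{The order of the interactions seen by the indices}

For $s\in[0,1]$ and $c^2\le s(1-s)$, let $L_{s,c}=1-s+2cZ+sZ^2$. These are exactly the variables $L_B(Z)$ with $B\in\mathcal B$. Define
$$
J(s)=-2\log\max_{c^2\le s(1-s)}\E\big(\sqrt{L_{s,c}}\big),
$$
and let $c(s)$ be a maximizer.

\begin{Lemma}\label{J}
Under Assumption \ref{B}, $J$ is continuous, convex and strictly increasing, with $J(0)=0$. As $s\to0$:
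\begin{enumerate}
\item $J(s)=o(s)$ and $c(s)^2=o(s)$.
\item If $\E(Z^4)<\infty$, then $J(s)\sim\delta^2s^2/4$, where $\delta^2=\E(Z^4)-(\E(Z^3))^2-1>0$.
\item If $\Prob(|Z|>z)\asymp z^{-\gamma}$ as $z\to\infty$, with $2<\gamma<4$, then $J(s)\asymp s^{\gamma/2}$.
\end{enumerate}
\end{Lemma}

\begin{Proposition}\label{tail}
Under Assumption \ref{B}, if $|Y|\le1$, then for every real $k\in(0,p)$,
$$
\sum_{|u|\ge k}(\E(YX^u))^2\le e^{-pJ(k/p)}\,.
$$
\end{Proposition}

\begin{Remark}
If $\E(Z^4)<\infty$ and $k=y\sqrt p$, the bound tends to $e^{-\delta^2y^2/4}$. So the indices $R_u^2$ of order much larger than $\sqrt p$ have a negligible sum under Assumption \ref{A}, whatever the output. This is false for the Sobol indices. For Gaussian inputs and $Y=\prod_j\mathrm{sign}(X^{(j)})$, the Sobol index of order $p$ equals $1$.
\end{Remark}

\pf{Lemma \ref{J}} The map $B\mapsto\E(\sqrt{L_B(Z)})$ is continuous, concave and positive on the compact convex set $\mathcal B$. Its maximum in $c$ is thus concave and upper semicontinuous on $[0,1]$, hence continuous. So $J$ is continuous and convex. Since $\E(L_{s,c})=1$,
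$$
J(s)=-2\log\big(1-j(s)/2\big)\ge j(s),\qquad\text{where}\quad j(s)=\min_c\E\big((\sqrt{L_{s,c}}-1)^2\big),
$$
and the minimum is attained at $c(s)$. For $s>0$, the equation $L_{s,c}=1$ has at most two solutions in $Z$, so $J(s)>0$. As $J(0)=0$, convexity makes $J$ strictly increasing.

We have $(\sqrt L-1)^2\le\min(|L-1|,|L-1|^2)$ for $L\ge0$. With $c=0$, this gives
\begin{equation}\label{jup}
j(s)\le\E\big(\min(s|Z^2-1|,s^2|Z^2-1|^2)\big)=o(s)\,,
\end{equation}
and so $J(s)\sim j(s)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cup}
2|c(s)|\,\E|Z|-2s\le\E|L_{s,c(s)}-1|\le2\sqrt{j(s)}\,.
\end{equation}
Item 1 follows.

If $\E(Z^4)<\infty$ and $c/s\to b$, dominated convergence shows that $s^{-2}\E((\sqrt{L_{s,c}}-1)^2)$ tends to $\frac14\E((Z^2-1+2bZ)^2)$. The minimum of this limit over $b$ is $\delta^2/4$, and it is positive by Assumption \ref{B}. Hence $\limsup j(s)/s^2\le\delta^2/4$. By \eqref{cup}, $c(s)/s$ is then bounded, and passing to subsequences gives $\liminf j(s)/s^2\ge\delta^2/4$. This is Item 2.

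In Item 3, the upper bound follows from \eqref{jup} by integrating the tail. For small $s$ we have $|c(s)|\le\sqrt s/2$, so that $L_{s,c(s)}\ge4$ when $\sqrt s|Z|>3$. Thus $j(s)\ge\Prob(|Z|>3/\sqrt s)$. \qed

\medskip

\pf{Proposition \ref{tail}} Let $\lambda\ge0$ be the slope of a supporting line of $J$ at $k/p$, and let $\phi=\lambda k/p-J(k/p)$. Then $-J(s)\le\phi-\lambda s$ for all $s\in[0,1]$. We claim that, for every $d\ge1$ and all vectors $(f_u)_{u\subseteq\{1,\ldots,d\}}$ in any Euclidean space,
\begin{equation}\label{induction}
\E\Big|\sum_uf_uX^u\Big|\le e^{d\phi/2}\Big(\sum_ue^{-\lambda|u|}|f_u|^2\Big)^{1/2}.
\end{equation}
For $d=1$, we may assume that $|f_\emptyset|^2=1-s$ and $|f_{\{1\}}|^2=s$. Then $|f_\emptyset+f_{\{1\}}Z|^2$ is of the form $L_{s,c}$. The square of the left side is thus at most
$$
e^{-J(s)}\le e^{\phi}e^{-\lambda s}\le e^\phi(1-s+se^{-\lambda})\,,
$$
as required. For $d>1$, write the sum as $f'+X^{(d)}f''$, where $f',f''$ depend on the first $d-1$ inputs. Integrating first in $X^{(d)}$, we get
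$$
\E|f'+X^{(d)}f''|\le e^{\phi/2}\,\E\big|(f',e^{-\lambda/2}f'')\big|\,.
$$
The pair on the right is a sum of the same type in $d-1$ inputs, with coefficients $(f_u,e^{-\lambda/2}f_{u\cup\{d\}})$. So \eqref{induction} follows by induction.

Now take $f=\sum_{|u|\ge k}\E(YX^u)X^u$. Then $\E(f^2)=\E(Yf)\le\E|f|\le e^{(p\phi-\lambda k)/2}\sqrt{\E(f^2)}$, and $p\phi-\lambda k=-pJ(k/p)$. \qed

\subsection{The required sample size}

For $0<\omega<pJ(1/e)$, let
$$
\kappa=pJ^{-1}(\omega/p),\qquad h_p(\omega)=\frac\kappa2\log\frac p\kappa\,.
$$
Thus $\kappa$ is the order at which the bound of Proposition \ref{tail} equals $e^{-\omega}$.

\begin{Proposition}\label{subexp}
Under Assumption \ref{B}, let $\omega=\omega_p$ satisfy $\liminf\omega_p>0$ and $\omega_p=o(p)$, and let $\eta\in(0,1)$. For $p$ large enough and every $n$:
\begin{enumerate}
\item If $\log n\ge(1+\eta)h_p(\omega)$, then $\ell(n,p)\le2e^{-\omega}/(\alpha v)$. This half-length is achieved by $\widehat R^2_K$ with $K(x,x')=\sum_{|u|<\kappa}x^ux'^u$.
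\item If $\log n\le(1-\eta)h_p(\omega)$, then $\ell(n,p)\ge c_0e^{-\omega}/2$.
\end{enumerate}
\end{Proposition}

\begin{Remark}
The kernel of Item 1 is a sum of elementary symmetric polynomials in $x_1x_1',\ldots,x_px_p'$. It can be evaluated in $O(p\kappa)$ operations, without listing the sets $u$.
\end{Remark}

\pf{Proposition \ref{subexp}} Write $s=\kappa/p$ and $h=h_p(\omega)$. Then $s\to0$, and by Lemma \ref{J},
\begin{equation}\label{scales}
\omega=pJ(s)=o(\kappa),\qquad\kappa\to\infty,\qquad\kappa=o(h)\,.
\end{equation}
In Item 1, $K$ is a projection of rank at most $(ep/\kappa)^\kappa$. So $\|K\|_\infty=1$ and $\|K\|_2\le e^{(1+o(1))h}$. Proposition \ref{tail} gives $b(K)\le e^{-\omega}$. By \eqref{scales}, the other terms in Lemma \ref{Ustat} are $o(e^{-\omega})$.

For Item 2, apply \eqref{expand} to the matrix $B$ with $L_B(Z)=L_{s,c(s)}$. Its smaller eigenvalue satisfies $\lambda_1\le s$ and $\lambda_1(1-\lambda_1)=s(1-s)-c(s)^2$, so $\lambda_1\sim s$ by Lemma \ref{J}. Let
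$$
k_0=(1-\eta/2)p\lambda_1,\qquad G=\sum_{k\ge k_0}q_k\Pi_k,\qquad D(x)=G(x,x)\,.
$$
The function $\prod_jL_B(x_j)-D(x)$ is nonnegative. Its integral is the probability that a binomial variable with parameters $(p,\lambda_1)$ is less than $k_0$. By Chernoff's bound and \eqref{scales}, this is at most $\exp(-\eta^2p\lambda_1/8)=o(e^{-\omega})$. Since $\int\prod_j\sqrt{L_B(x_j)}\,d\nu=e^{-\omega/2}$, it follows that
$$
\int\sqrt D\,d\nu\ge(1-o(1))e^{-\omega/2}.
$$

Let $\tau=e^{-\omega}/16$, $\varphi=(D+\tau)^{-1/2}$ and $C(x,x')=\varphi(x)G(x,x')\varphi(x')$. This kernel is admissible. We have $\|P(\varphi e_u)\|\ge\langle\varphi e_u,e_u\rangle$, $\sum_uq_{|u|}=1$ and $\varphi D\ge\sqrt D-\sqrt\tau$. Hence, for large $p$,
$$
\tr(PC)=\sum_{|u|\ge k_0}q_{|u|}\|P(\varphi e_u)\|^2\ge\Big(\sum_{|u|\ge k_0}q_{|u|}\langle\varphi e_u,e_u\rangle\Big)^2=\Big(\int\varphi D\,d\nu\Big)^2\ge\frac{e^{-\omega}}2\,.
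$$
On the other hand, $\|G\|_2^2\le\|G\|_\infty\tr G\le\lambda_1^{k_0}=e^{-(2-\eta+o(1))h}$. By \eqref{scales}, for large $p$,
$$
\|C\|_2\le\|G\|_2/\tau\le e^{-(1-\eta)h}\le1/n\,.
$$
Lemma \ref{lower} completes the proof. \qed

\medskip

Let $n(\varepsilon,p)$ be the smallest $n$ such that $\ell(n,p)\le\varepsilon$.

\begin{Corollary}\label{size}
Under Assumption \ref{B}, let $p\to\infty$.
\begin{enumerate}
\item If $\omega\to\infty$ and $\omega=o(p)$, then $\log n(e^{-\omega},p)\sim h_p(\omega)$. If moreover $\E(Z^4)<\infty$, then
$$
\log n(e^{-\omega},p)\sim\frac1{2\delta}\sqrt{p\,\omega}\,\log(p/\omega)\,.
$$
\item If $\E(Z^4)<\infty$, then $\ell(n_p,p)\to0$ if and only if $\log n_p/(\sqrt p\log p)\to\infty$.
\item If $\Prob(|Z|>z)\asymp z^{-\gamma}$ with $2<\gamma<4$, then $\ell(n_p,p)\to0$ if and only if $\log n_p/(p^{1-2/\gamma}\log p)\to\infty$.
\end{enumerate}
\end{Corollary}

\pf{Corollary \ref{size}} The functions $J^{-1}$ and $s\mapsto s\log(1/s)$ are concave and increasing on the relevant intervals, and vanish at $0$. The same is then true of $h_p$. Hence $h_p(\omega+A)\sim h_p(\omega)$ for every constant $A$, when $\omega\to\infty$ and $\omega=o(p)$. Applying Proposition \ref{subexp} at $\omega+\log(2/(\alpha v))$ and at $\omega+\log(c_0/4)$ gives the first equivalence. The second follows because $\kappa\sim(2/\delta)\sqrt{p\omega}$, by Lemma \ref{J}.

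For Items 2 and 3, put $\gamma=4$ if $\E(Z^4)<\infty$. By Lemma \ref{J}, for fixed $\omega$ and large $p$, $h_p(\omega)\asymp\omega^{2/\gamma}p^{1-2/\gamma}\log p$, with constants that do not depend on $\omega$. If the ratio in the statement tends to infinity, then $\limsup\ell(n_p,p)\le2e^{-\omega}/(\alpha v)$ for every $\omega$. If it is bounded along a subsequence, then $\log n_p\le h_p(\omega)/2$ along that subsequence, for some fixed $\omega$ and large $p$. For these $p$, $\ell(n_p,p)\ge c_0e^{-\omega}/2$. \qed

\section{Examples and extensions}\label{S6}

We end with the constants for some input laws, and with two directions in which the upper bounds extend.

\subsection{Examples}

For Gaussian inputs, $\delta^2=2$, so the constant in Item 1 of Corollary \ref{size} is $1/\sqrt8$. The left side of \eqref{criterion} is approximately $1.76$, while $\log8\simeq2.08$. Hence $a^*=\log2$.

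For uniform inputs, $\delta^2=4/5$ and the constant is $\sqrt5/4$. With $L=(1+Z^2)/2$, Jensen's inequality gives $\E(L\log L)\le\log\E(L^2)=\log(6/5)<\frac12\log2$. So $a^*=\log2$ again.

Now let $Z=0$ with probability $4/5$, and $Z=\pm\sqrt5$ with probability $1/10$ each. The left side of \eqref{criterion} is $\frac65\log6>\log8$, so $a^*<\log2$. For these inputs, the sum of the $2^p-1$ indices can be estimated at the rate $n^{-1/2+o(1)}$ from exponentially fewer than $2^p$ observations.

\subsection{Inputs with different laws, unbounded outputs}

In \cite{DGT}, the inputs may have different laws $\mu_1,\ldots,\mu_p$. Proposition \ref{upper} then holds with $\Lambda_1(t)+\cdots+\Lambda_p(t)$ in place of $p\Lambda(t)$, where $\Lambda_j$ is computed from $\mu_j$. The only change in the proof is to take one weight $w_j$ for each coordinate.

For an unbounded output, truncation at a level $M>0$, Proposition \ref{tail} and Bessel's inequality give
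$$
\Big(\sum_{|u|\ge k}(\E(YX^u))^2\Big)^{1/2}\le Me^{-pJ(k/p)/2}+\big(\E(Y^2\one_{|Y|>M})\big)^{1/2}.
$$
The indices of high order therefore remain negligible for any family of standardized outputs whose squares are uniformly integrable. Some such condition is needed, as $Y=X^{(1)}\cdots X^{(p)}$ shows. The sharp constants of Sections \ref{S4} and \ref{S5}, which concern the logarithms of the length and of the sample size, are claimed only under Assumption \ref{A}.

\end{document}
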